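\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,dsfont,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{The effective horizon of a prior:\\ matching regret bounds for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Thompson Sampling for the $K$-armed bandit under an arbitrary prior, with any dependence between the arms. To each prior we attach a random number $N_n\le n$, its effective horizon, obtained by summing the posterior odds against the best arm given that arm's own rewards. We prove a gap-dependent Bayesian regret bound, valid for all priors, in which $N_n$ replaces the horizon $n$. We also prove a converse for all policies. For Gaussian rewards and gaps at least $\epsilon$, the regrets of Thompson Sampling and of the Bayes-optimal policy both lie between $c\,\epsilon\,\E\log(1+N_n)$ and $C\frac{K}{\epsilon}\E\log(1+N_n)$, and neither factor can be improved. Thompson Sampling therefore has the optimal growth rate for each such prior, and has bounded regret whenever some policy does. When the optimal mean is known, we obtain the time-uniform rate of \citet{BL13} for the Bayesian regret under every prior. We also find the exact condition under which their lower bound on the gaps can be dropped.
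\end{abstract}

\section{Introduction}

We work in the following Bayesian bandit model. A parameter $\theta$ is drawn from a known prior $\pi_0$ on a standard Borel space. Given $\theta$, the rewards $(X_{i,s})_{i\in[K],s\ge1}$, $K\ge 2$, are independent, and $X_{i,s}$ has law $\nu_i(\theta)$ with mean $\mu_i(\theta)\in[0,1]$. These laws are sub-Gaussian, meaning that $\E(e^{\lambda(X_{i,s}-\mu_i(\theta))}|\theta)\le e^{\lambda^2/2}$ for all real $\lambda$. By Gaussian rewards we mean $\nu_i(\theta)=\mathcal N(\mu_i(\theta),1)$. Fix a measurable selection $i^*(\theta)$ of a best arm, and write
$$J=i^*(\theta),\qquad \Delta_i=\Delta_i(\theta)=\mu_J(\theta)-\mu_i(\theta).$$
In round $t$ a policy chooses an arm $I_t$ using the history $H_t$ of earlier actions and rewards, and possibly some independent randomness. The $s$-th pull of arm $i$ returns $X_{i,s}$, and $T_i(t)$ counts the pulls of arm $i$ in the first $t$ rounds. A round with $I_t\ne J$ is a \emph{mistake}. The individual regret is $R_n(\theta)=\E(\sum_{t=1}^n\Delta_{I_t}|\theta)$, and the Bayesian regret is $\E R_n(\theta)$.

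Thompson Sampling \citep{Tho33} draws $\theta^{(t)}$ from the posterior $\pi_t$ given $H_t$ and plays $I_t=i^*(\theta^{(t)})$. We write $\BR_n$ for its Bayesian regret, and $\BR_n^*$ for the infimum of the Bayesian regret over all policies, which may depend on $n$ and $\pi_0$.

\medskip

\citet{BL13} showed that $\BR_n\le14\sqrt{nK}$ for all priors when the rewards lie in $[0,1]$. They also showed that a prior can be worth much more than this bound suggests. In the setting of \citet{BPR13}, called the BPR setting, the optimal mean and a lower bound $\epsilon$ on the gaps are known. Bubeck and Liu derived policies from two specific priors for this setting, one of them with an inflated variance, and proved that their regret is bounded in $n$. They left open the extension to arbitrary priors. Behind this lies a broader question. Which feature of a prior determines the regret, and does Thompson Sampling always exploit it?

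Later work gives partial answers. The information-theoretic bound of \citet{RVR16} depends on the prior, but grows like $\sqrt n$. \citet{LL16} showed that the individual regret can be of order $\sqrt{n/p}$ when the true parameter has prior mass $p$. Logarithmic bounds were obtained by \citet{GMM14} for finitely supported priors, and by \citet{Ats23} for a Bayesian upper confidence bound policy under specific priors. Bounded regret was obtained with dedicated algorithms by \citet{LM14} for structured bandits and by \citet{GMS19} for a known optimal mean. The closest comparison with the Bayes-optimal policy is due to \citet{SV26}. Confirming a conjecture of \citet{GM14}, they proved that Thompson Sampling makes at most twice the optimal expected number of mistakes when the arms are independent. To our knowledge, no earlier result gives the growth rate of $\BR_n$ or $\BR_n^*$ for general dependent priors.

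\medskip

Our answer rests on one quantity. Consider an observer who sees only the first $s$ rewards of arm $i$. Her odds against this arm being the best are
$$o_{i,s}=\frac{\P(J\ne i\,|\,X_{i,1},\dots,X_{i,s})}{\P(J=i\,|\,X_{i,1},\dots,X_{i,s})}\in[0,\infty],\qquad s\ge0 .$$
We define the \emph{effective horizon} $N_n$, and its mean logarithm $\Lambda_n$, by
\begin{equation}\label{eq:N}
N_n=\min\Big(n,\ \sum_{s=0}^{n-1}o_{J,s}\Big),\qquad \Lambda_n=\E\log(1+N_n).
\end{equation}
No policy appears in this definition. If the rewards of the best arm can never certify that it is the best, then $N_n$ is of order $n$. If they certify it quickly, then $N_n$ stays bounded.

In Section \ref{sec:2} we prove a gap-dependent bound for every prior, with $N_n$ in place of $n$. Up to the numerical constant, it contains the $\sqrt{nK}$ bound.

In Section \ref{sec:3} we prove our main result, that $N_n$ is the right quantity. For Gaussian rewards, every prior with gaps at least $\epsilon$, and every $n$,
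$$\frac{\epsilon}{22}\,\Lambda_n\ \le\ \BR_n^*\ \le\ \BR_n\ \le\ \frac{CK}{\epsilon}\,\Lambda_n .$$
Thus Thompson Sampling is within a factor $O(K/\epsilon^2)$ of the Bayes-optimal policy, uniformly over priors and horizons. This factor is attained. The common growth rate can be intermediate, for instance $\log\log n$. With no assumption on the gaps, we show that Thompson Sampling makes finitely many mistakes exactly on the event that $N_n$ stays bounded.

In Section \ref{sec:4} we turn to a known optimal mean. For every prior in the BPR setting, and with the exact posterior, we prove $\BR_n\le C\,\E\sum_{i\neq J}\log(e\Delta_i/\epsilon)/\Delta_i$. We also prove an individual bound that is logarithmic in the inverse prior mass. Finally, for Gaussian rewards and no lower bound on the gaps, we show that the regret is bounded if and only if an entropy of the gap distribution is finite.

Throughout, $c$ and $C$ are positive numerical constants that may change from line to line, and $\cD=\{1,\frac12,\frac14,\dots\}$.

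\section{A prior-dependent regret bound for arbitrary priors}\label{sec:2}

Let $k(x)=\#\{i\ne J:\Delta_i\le x\}$ and $m(x)=\E\,k(x)$.

\begin{theorem}\label{th:1}
Let $\eta\in(0,1]$ and $d_i=\max(\Delta_i,\eta)$. For every prior and every $n$, Thompson Sampling satisfies
$$\BR_n\le Cn\eta+C\,\E\sum_{i\ne J}\frac1{d_i}\log\Big(e+\frac{d_i^2N_n}{m(d_i)}\Big).$$
If the best arm is almost surely unique, one may take $\eta=0$.
\end{theorem}

To recover $\BR_n\le C\sqrt{nK}$ for $n\ge K$, take $\eta=\sqrt{K/n}$ and use $N_n\le n$ together with $\E\sum_{i\ne J}\log(K/m(\Delta_i))\le K$. The last inequality holds because $m/(K-1)$ is the distribution function of the gap of a uniformly chosen arm other than $J$.

The proof builds on two known ideas. The first is that $\theta$ and $\theta^{(t)}$ have the same conditional law \citep{RVR14}. We use it in the following form: since they are i.i.d.\ given $H_t$,
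\begin{equation}\label{eq:swap}
(H_t,\theta,\theta^{(t)})\ \text{ and }\ (H_t,\theta^{(t)},\theta)\ \text{ have the same law.}
\end{equation}
This swap exchanges $J$ and $I_t$. The second idea is to count bad pulls through the odds against the best arm, as \citet{AG13} and \citet{BL13} do for their priors.

\medskip

\begin{proof}
There are five steps. Steps 2--4 are written for a general \emph{clock}, because Section \ref{sec:4} will use a second one.

\step{Step 1: clocks.}
A clock is a family $(Z_{i,s})_{i\in[K],s\ge0}$ with values in $[0,\infty]$, such that $Z_{i,s}$ is a function of $X_{i,1},\dots,X_{i,s}$ and is nondecreasing in $s$. Put
$$A=\{Z_{J,n-1}>1\},\qquad \bar Z=\min(n,Z_{J,n-1}).$$
We say that the clock has \emph{rate} $\rho\in[0,1]$ if
\begin{equation}\label{eq:rate}
\P(A)\le\rho\qquad\text{and}\qquad \E\,\#\{(i,s):i\ne J,\ 0\le s<n,\ Z_{i,s}\le y\}\le\rho y\quad\text{for all }y\ge1 .
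\end{equation}

The \emph{odds clock} is $Z_{i,s}=\sum_{r=0}^so_{i,r}$, for which $\bar Z=N_n$. On $\{Z_{i,s}\le y\}$ the odds $o_{i,s}$ are finite. Conditioning on $X_{i,1},\dots,X_{i,s}$ therefore gives
$$\P(J\ne i,\ Z_{i,s}\le y)=\E\big(o_{i,s}\one\{J=i,\ Z_{i,s}\le y\}\big).$$
Summing over $i$ and over $s<n$ yields
\begin{equation}\label{eq:count}
\E\,\#\{(i,s):i\ne J,\ 0\le s<n,\ Z_{i,s}\le y\}\le\E\min(y,Z_{J,n-1}).
\end{equation}
Since $\min(y,z)\le y\min(1,z)$ for $y\ge1$, the odds clock has rate $\rho=\E\min(1,N_n)$.

\step{Step 2: reduction to rounds in which the played arm is overestimated.}
Fix a clock of rate $\rho$. Call arm $i$ \emph{awake} in round $t$ if $Z_{i,T_i(t-1)}>1$, and let $\cE_t$ be the event that $I_t\ne J$ and both of these arms are awake.

Different rounds give different pairs $(I_t,T_{I_t}(t-1))$. By \eqref{eq:rate} with $y=1$, the expected number of mistakes in which $I_t$ is not awake is at most $\rho$. By \eqref{eq:swap}, the same holds for mistakes in which $J$ is not awake. The rounds where $\cE_t$ fails thus contribute at most $2\rho$ to $\BR_n$.

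Next define
$$D_t=\mu_{I_t}(\theta^{(t)})-\mu_{I_t}(\theta),\qquad D_t'=\mu_J(\theta)-\mu_J(\theta^{(t)}).$$
The swap preserves $\cE_t$ and exchanges $D_t$ with $D'_t$. Moreover $D_t+D_t'=\Delta_{I_t}(\theta)+\Delta_J(\theta^{(t)})\ge0$. Hence
$$\E\big(\Delta_{I_t}\one_{\cE_t}\big)=\tfrac12\E\big((D_t+D'_t)\one_{\cE_t}\big)\le\E\big(\max(D_t,D_t')\one_{\cE_t}\big)\le2\,\E\big(D_t\one_{\cE_t}\one\{D_t\ge D'_t\}\big).$$
When $D_t\ge D'_t$ we have $\Delta_{I_t}\le\min(2D_t,1)$. If in addition $D_t>0$, take $x\in\cD$ with $x/2<\min(2D_t,1)\le x$. Then $x/4<D_t\le x$ and $\Delta_{I_t}\le x$. This proves
\begin{equation}\label{eq:dec}
\BR_n\le2\rho+2\sum_{x\in\cD}x\,\E B_x,\qquad B_x=\#\{t\le n:\ \cE_t\text{ holds},\ D_t>x/4,\ \Delta_{I_t}\le x\}.
\end{equation}
Note that $B_x\le n$, and that $B_x=0$ when $k(x)=0$.

\step{Step 3: three types of rounds.}
Fix $x\in\cD$ and a deterministic $\lambda_x>0$, and set
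$$\ell(y)=\frac{256}{x^2}\log\Big(e+\frac{x^2y}{\lambda_x}\Big).$$
Let $\sigma_i=\inf\{s:Z_{i,s}>1\}$. When $\sigma_i<\infty$, let $\widehat\mu_{i,r}$ be the average of $X_{i,\sigma_i+1},\dots,X_{i,\sigma_i+r}$. Since $\sigma_i$ is a stopping time, given $\theta$ these rewards are i.i.d.\ with law $\nu_i(\theta)$ and independent of the rewards up to $\sigma_i$. For an awake arm write $r_i(t)=T_i(t-1)-\sigma_i\ge0$.

Consider a round counted by $B_x$, and abbreviate $I=I_t$, $r=r_I(t)$ and $y=\min(n,Z_{J,T_J(t-1)})$. Because $D_t>x/4$, at least one of the following holds:
\begin{itemize}
\item[(a)] $r<\ell(y)$;
\item[(b)] $r\ge1$ and $\widehat\mu_{I,r}>\mu_I(\theta)+x/8$;
\item[(c)] $r\ge\ell(y)$ and $\widehat\mu_{I,r}<\mu_I(\theta^{(t)})-x/8$.
\end{itemize}
Rounds counted by $B_x$ occur only on $A$, and $I$ is then one of $k(x)$ arms. As $y\le\bar Z$, there are at most $\one_Ak(x)(\ell(\bar Z)+1)$ of type (a).

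Given $\theta$, the event $A$ is independent of the rewards of the arms $i\ne J$. By Hoeffding's inequality, the conditional expected number of rounds of type (b) is at most
$$\P(A|\theta)\,k(x)\sum_{r\ge1}e^{-rx^2/128}\le\frac{128}{x^2}\,k(x)\,\P(A|\theta).$$
Let $B'_x$ be the number of rounds $t\le n$ in which $\cE_t$ and (c) hold. We have shown that
\begin{equation}\label{eq:ab}
\E(B_x|\theta)\le\frac{385\,k(x)}{x^2}\,\E\Big(\one_A\log\Big(e+\frac{x^2\bar Z}{\lambda_x}\Big)\,\Big|\,\theta\Big)+\E(B'_x|\theta).
\end{equation}

\step{Step 4: a second swap.}
We claim that
\begin{equation}\label{eq:c}
\E B'_x\le4\rho\lambda_x/x^2 .
\end{equation}
Apply \eqref{eq:swap} in each round. It shows that $\E B_x'=\E B_x''$, where $B_x''$ counts the rounds $t\le n$ in which $\cE_t$ holds and
\begin{equation}\label{eq:mirror}
r_J(t)\ge\ell\big(\min(n,Z_{I_t,T_{I_t}(t-1)})\big),\qquad\widehat\mu_{J,r_J(t)}<\mu_J(\theta)-x/8 .
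\end{equation}
The deviation now concerns the true best arm, while the clock belongs to another arm. Given $\theta$ the two reward sequences are independent, whatever the prior.

On $A$, let $\kappa$ be the largest $r\ge1$ with $\widehat\mu_{J,r}<\mu_J(\theta)-x/8$, or $0$ if there is none, and put $V=e^{\kappa x^2/256}$. Outside $A$ put $V=0$. Ville's maximal inequality, applied to the supermartingale $\exp\big(\frac x8r(\mu_J-\widehat\mu_{J,r})-\frac{rx^2}{128}\big)$, gives $\P(A,\kappa\ge u|\theta)\le\P(A|\theta)e^{-ux^2/128}$ for $u\ge0$. Equivalently,
\begin{equation}\label{eq:V}
\P(V\ge v|\theta)\le\P(A|\theta)\,v^{-2},\qquad v\ge1 .
\end{equation}
Let $Y=\lambda_xV/x^2$ and $G(y)=\#\{(i,s):i\ne J,\ 0\le s<n,\ 1<Z_{i,s}\le y\}$. By \eqref{eq:rate} we have $\E G(y)\le\rho y$ for all $y\ge0$.

In a round counted by $B''_x$ we have $r_J(t)\le\kappa$, so \eqref{eq:mirror} forces $\min(n,Z_{I_t,T_{I_t}(t-1)})\le Y$. If $Y<n$ there are at most $G(Y)$ such rounds, and otherwise there are at most $n\le Y$. Hence $B''_x\le G(Y)+Y$.

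By \eqref{eq:V}, $\E Y\le2\P(A)\lambda_x/x^2\le2\rho\lambda_x/x^2$. Given $\theta$, the variable $V$ is independent of the nondecreasing function $G$, and it is stochastically dominated by the law with density $2v^{-3}$ on $[1,\infty)$. This law does not depend on $\theta$, so
$$\E G(Y)\le\int_1^\infty\E G\Big(\frac{\lambda_xv}{x^2}\Big)\frac{2\,dv}{v^3}\le\frac{2\rho\lambda_x}{x^2}.$$
This proves \eqref{eq:c}. Together with \eqref{eq:ab} it gives, for every clock of rate $\rho$ and every $\lambda_x>0$,
\begin{equation}\label{eq:master}
x\,\E B_x\le\frac{385}{x}\,\E\Big(k(x)\one_A\log\Big(e+\frac{x^2\bar Z}{\lambda_x}\Big)\Big)+\frac{4\rho\lambda_x}{x}.
\end{equation}

\step{Step 5: summing over the scales.}
The scales $x<\eta$ contribute at most $4n\eta$ to \eqref{eq:dec}, and those with $m(x)=0$ contribute nothing. For the others take $\lambda_x=m(x)=\E k(x)$, so that the last term of \eqref{eq:master} can be absorbed into the first after dropping $\one_A$. We obtain
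$$\BR_n\le2+4n\eta+C\,\E\sum_{i\ne J}\ \sum_{x\in\cD,\,x\ge d_i}\frac1x\log\Big(e+\frac{x^2\bar Z}{m(x)}\Big).$$
Since $m$ is nondecreasing, the logarithm is at most $\log(e+d_i^2\bar Z/m(d_i))+2\log(x/d_i)$. Furthermore
\begin{equation}\label{eq:geo}
\sum_{x\in\cD,\,x\ge d}\frac{1+\log(x/d)}{x}\le\frac Cd .
\end{equation}
The additive $2$ is absorbed because $d_i\le1$. Choosing the odds clock completes the proof.
\end{proof}

\section{Thompson Sampling has the optimal rate for every separated prior}\label{sec:3}

A prior is \emph{$\epsilon$-separated} if almost surely $\Delta_i\ge\epsilon$ for all $i\ne J$. A lower bound in terms of $N_n$ must exclude models in which a single reward reveals $\theta$. We call the rewards \emph{$b$-noisy}, with $b\ge1$, if the laws $\nu_i(\theta)$ have positive densities $f_i(\cdot|\theta)$ with respect to a common measure, and some function $\omega$ satisfies
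$$\Big|\log\frac{f_i(z|\theta)}{f_i(z|\theta')}\Big|\le\omega(z),\qquad\int\omega\,d\nu_i(\theta)\le b\qquad\text{for all }i,z,\theta,\theta' .$$
Gaussian rewards are $2$-noisy, with $\omega(z)=|z-\frac12|+\frac12$. Bernoulli rewards with means in $[e^{-b},1-e^{-b}]$ are $b$-noisy.

\begin{theorem}\label{th:2}
If the rewards are $b$-noisy, then under any prior every policy makes at least $\Lambda_n/(11b)$ mistakes in expectation in $n$ rounds. If the prior is also $\epsilon$-separated, then for every $n$,
$$\frac{\epsilon}{11b}\,\Lambda_n\ \le\ \BR^*_n\ \le\ \BR_n\ \le\ \frac{CK}{\epsilon}\,\Lambda_n .$$
\end{theorem}

In particular $\BR_n\le CbK\epsilon^{-2}\,\BR_n^*$, with no additive term. For these priors bounded Bayesian regret is achievable if and only if $\sup_n\Lambda_n<\infty$, and Thompson Sampling then achieves it.

\medskip

\begin{proof}
The first step gives the upper bound, and the other two give the lower bound.

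\step{Step 1: upper bound.}
Use the odds clock, whose rate satisfies $\rho=\E\min(1,N_n)\le\Lambda_n/\log2$. For $x<\epsilon$ we have $B_x=0$. For $x\ge\epsilon$ take $\lambda_x=K$. On $A$ we have $N_n\ge1$, and therefore $\log(e+x^2N_n/K)\le2\log(1+N_n)$. So \eqref{eq:master} gives $x\,\E B_x\le CK\Lambda_n/x$, and the bound follows from \eqref{eq:dec}.

\step{Step 2: comparison with the posterior of an arbitrary policy.}
Fix a policy. Let $M$ be its number of mistakes in $n$ rounds, and let $\xi_t$ be its reward in round $t$. Write
$$p_t(i)=\P(J=i|H_t),\qquad Q_{i,t}=\frac{1-p_t(i)}{p_t(i)},\qquad Q_t=Q_{J,t}.$$
By Bayes' formula, adding a reward $z$ to the data, or removing it, multiplies the odds of any event by a factor between $e^{-\omega(z)}$ and $e^{\omega(z)}$. Define
$$L=\sum_{t=1}^n\omega(\xi_t)\one\{I_t\ne J\},\qquad L'=\sum_{r=1}^{n-1}\omega(X_{J,r})\one\{T_J(n-1)<r\}.$$
Then $\E L\le b\,\E M$. Given $\theta$, the event $\{T_J(n-1)<r\}$ is independent of $X_{J,r}$, so $\E L'\le b\,\E M$ as well.

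Removing the rewards of the mistakes from $H_t$ shows that
\begin{equation}\label{eq:compare}
o_{J,T_J(t-1)}\le e^LQ_t,\qquad t\le n .
\end{equation}
Applied to the rounds in which $J$ is pulled, this gives $\sum_{s<n-M}o_{J,s}\le e^L\sum_{t\le n}Q_t$. Each of the $M$ remaining indices $s\in[n-M,n-1]$ is at least $T_J(n-1)$, and satisfies $o_{J,s}\le e^{L'}o_{J,T_J(n-1)}\le e^{L+L'}Q_n$. Using $1+M\le e^M$ we conclude that
\begin{equation}\label{eq:low}
\log(1+N_n)\le L+L'+M+\log\Big(1+\min\Big(n,\sum_{t=1}^nQ_t\Big)\Big).
\end{equation}

\step{Step 3: posterior doubt forces mistakes.}
Let $U=\sum_{t\le n}\min(1,Q_t)$. We have $\min(1,Q_t)\le2(1-p_t(J))$, and
$$\E(1-p_t(J))=\E\Big(1-\sum_ip_t(i)^2\Big)\le\E\big(1-p_t(I_t)^2\big)\le2\,\E(1-p_t(I_t))=2\,\P(I_t\ne J).$$
Hence $\E U\le4\,\E M$. To handle large values of $Q_t$, set
$$U'=\sum_{t=1}^{n-1}\Big(\omega(\xi_t)\one\{Q_t>1\}+Q_{t+1}\one\{Q_t\le1\}\Big).$$
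The $t$-th term bounds $|\log_+Q_{t+1}-\log_+Q_t|$, where $\log_+q=\log\max(1,q)$. Conditioning on $H_{t+1}$ and then on $H_t$,
$$\E\big(Q_{t+1}\one\{Q_t\le1\}\big)\le\sum_i\P(J\ne i,\ Q_{i,t}\le1)=\E\big(Q_t\one\{Q_t\le1\}\big).$$
Also $\E(\omega(\xi_t)\one\{Q_t>1\})\le b\,\P(Q_t>1)$. Therefore $\E U'\le b\,\E U$.

We claim that the last term of \eqref{eq:low} is at most $U+U'$. If $Q_t>1$ for all $t\le n$, then $U=n$ and the claim is clear. Otherwise $\log_+Q_t$ vanishes for some $t$, so $\max_{t\le n}Q_t\le e^{U'}$. Then $\sum_tQ_t\le e^{U'}U$, and $\log(1+e^{U'}U)\le U'+U$.

Taking expectations in \eqref{eq:low} gives
$$\Lambda_n\le(2b+1)\,\E M+4(b+1)\,\E M\le11b\,\E M .$$
Under an $\epsilon$-separated prior each mistake costs at least $\epsilon$, which finishes the proof.
\end{proof}

\noindent\textbf{The two factors are sharp.}
We use a revealing action in the style of \citet{RVR18}. Take Gaussian rewards, $K\ge3$ and $\epsilon\le1/4$. Under $\theta_0$, which has mass $1-\epsilon$, arm $1$ has mean $\frac12$ and all other arms have mean $\frac12-\epsilon$. The remaining mass is uniform on $\theta_2,\dots,\theta_{K-1}$, where $\theta_i$ differs from $\theta_0$ only in that $\mu_i=\frac12+\epsilon$ and $\mu_K=0$. Arm $1$ is uninformative, so $\Lambda_n$ is of order $\log n$ as $n\to\infty$.

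A policy can pull arm $K$ for $\lceil128\log n\rceil$ rounds and decide whether $\theta=\theta_0$, with error probability at most $1/n$. It then either plays arm $1$, or runs Thompson Sampling for the prior conditioned on $\theta\ne\theta_0$, which has bounded regret by Theorem \ref{th:4} below. Thus $\BR_n^*\le256\,\epsilon\log n+O(1)$.

Thompson Sampling for the original prior never pulls arm $K$, and by Theorem \ref{th:2} its regret is $O(\log n)$ under each parameter. The change of measure of \citet{LR85} between $\theta_0$ and $\theta_i$ gives $\E(T_i(n)|\theta_0)\ge(1-o(1))\log n/(2\epsilon^2)$. Hence $\BR_n\ge cK\epsilon^{-1}\log n$ for large $n$. Both outer inequalities in Theorem \ref{th:2} are tight for this prior, and $\BR_n/\BR^*_n$ is of order $K/\epsilon^2$. In particular no uniform comparison is possible without separation.

\medskip

\noindent\textbf{The support of the prior does not determine the rate.}
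Take two Gaussian arms and $a>0$. With probability $\frac12$ the means are $(\frac12,0)$. Otherwise they are $(\frac12-\zeta,1)$, where $\P(\zeta\le u)=(2u)^a$ on $[0,\frac12]$. Then $\BR_n$ and $\BR_n^*$ are both of order
$$1\ \text{ if }a>2,\qquad\log\log n\ \text{ if }a=2,\qquad\log n\ \text{ if }a<2 .$$

By Theorem \ref{th:2} it suffices to estimate $\Lambda_n$. The event $J=2$ contributes $O(1)$, since $\E(\sqrt{o_{2,s}}\,|J=2)=e^{-s/8}$. Now condition on $J=1$, and let $S_s=\sum_{r\le s}(\frac12-X_{1,r})$. Then $o_{1,s}$ is the average of $e^{\zeta S_s-s\zeta^2/2}$ over $\zeta$. Restricting to $\zeta\le s^{-1/2}$ gives $o_{1,s}\ge s^{-a/2}e^{-|S_s|/\sqrt s-1/2}$. By Jensen's inequality,
$$\E(\log(1+N_n)|J=1)\ge\log\sum_{1\le s<n}s^{-a/2}-\frac32 .$$
In the other direction, $\Gamma=\sup_{s\ge1}(S_s/\sqrt s-2\sqrt{\log s})_+$ satisfies $\P(\Gamma>g|J=1)\le2e^{-g^2/2}$. For $g\ge1$, with $C_a$ depending only on $a$,
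$$\E\big(o_{1,s}\one\{\Gamma\le g\}\,\big|\,J=1\big)\le\P\Big(\frac{S_s}{\sqrt s}\le g+2\sqrt{\log s}\ \Big|\,J=2\Big)\le C_a\,g^a\Big(\frac{\log(es)}s\Big)^{a/2}.$$
Multiply by $g^{-a-2}$ and sum over $s$ and over integers $g\ge1$. This bounds $\E(N_n(1+\Gamma)^{-a-2}|J=1)$ by $C_a\sum_{s\le n}(\log(es)/s)^{a/2}$. Jensen's inequality then gives the matching upper bound on $\Lambda_n$.

\medskip

Without separation, the effective horizon still decides whether Thompson Sampling eventually stops exploring. Let $N_\infty=\sum_{s\ge0}o_{J,s}=\lim_nN_n$, and let $M_\infty$ be the total number of mistakes of Thompson Sampling.

\begin{theorem}\label{th:3}
For every prior and every $y>0$, one has $\E(M_\infty\one\{N_\infty\le y\})\le y$. If the rewards are $b$-noisy, then the events $\{M_\infty<\infty\}$ and $\{N_\infty<\infty\}$ coincide almost surely.
\end{theorem}

\begin{proof}
With the odds clock, \eqref{eq:swap} and \eqref{eq:count} give
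$$\E(M_\infty\one\{N_\infty\le y\})\le\sum_{t\ge1}\P(I_t\ne J,\ Z_{J,T_J(t-1)}\le y)=\sum_{t\ge1}\P(I_t\ne J,\ Z_{I_t,T_{I_t}(t-1)}\le y)\le y .$$
So $M_\infty<\infty$ almost surely on $\{N_\infty<\infty\}$.

Conversely, Thompson Sampling satisfies $\P(I_t\ne J|H_t,\theta)=Q_t/(1+Q_t)$. By L\'evy's conditional Borel--Cantelli lemma, $\sum_tQ_t<\infty$ almost surely on $\{M_\infty<\infty\}$. On this event arm $J$ is pulled infinitely often, and $L$ has a finite limit $L_\infty$ as $n\to\infty$. By \eqref{eq:compare}, $N_\infty\le e^{L_\infty}\sum_tQ_t<\infty$.
\end{proof}

\section{Arbitrary priors with a known optimal mean}\label{sec:4}

We now assume that almost surely the best arm is unique and its mean equals a constant $\mu^*$. The BPR setting is the case in which the prior is also $\epsilon$-separated. Define
$$h_x=\frac{\E\,\#\{i:x/2<\Delta_i\le x\}}{x^2},\qquad h=\sum_{x\in\cD}h_x,\qquad\cH=\sum_{x\in\cD}h_x\log\frac{eh}{h_x},$$
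where terms with $h_x=0$ are omitted, and $\cH=\infty$ if $h=\infty$. The sum $h$ is of order $\E\sum_{i\ne J}\Delta_i^{-2}$. The ratio $\cH/h$ is one plus a prior-averaged form of the gap entropy, which \citet{CL16} introduced for best arm identification.

\begin{theorem}\label{th:4}
If $\cH<\infty$, then for all $n$ Thompson Sampling satisfies $\BR_n\le C\cH$ and
\begin{equation}\label{eq:known}
\BR_n\le C\,\E\sum_{i\ne J}\frac1{\Delta_i}\log\Big(e+\frac{\Delta_i^2\cH}{m(\Delta_i)}\Big).
\end{equation}
For every prior in the BPR setting and all $n$,
\begin{equation}\label{eq:bpr}
\BR_n\le C\,\E\sum_{i\ne J}\frac{\log(e\Delta_i/\epsilon)}{\Delta_i}.
\end{equation}
Moreover, for such a prior and any $\delta\in(0,1)$, all $\theta$ outside a set of prior mass at most $\delta$ satisfy
\begin{equation}\label{eq:ind}
\sup_nR_n(\theta)\le C\sum_{i\ne J}\frac1{\Delta_i}\log\frac{K\Delta_i}{\epsilon\delta}.
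\end{equation}
\end{theorem}

The rate in \eqref{eq:bpr} is that of \citet[Theorem 3]{BL13}. Their result concerns one policy and holds for every sub-Gaussian instance of the BPR setting. Ours holds for every prior and uses the exact posterior, but concerns instances drawn from that prior.

Two cases give individual bounds with no exceptional set. If the reward distributions are known up to a uniformly random permutation, then $R_n(\theta)=\BR_n$ by symmetry. If $\theta$ is an atom of mass $p$, then \eqref{eq:ind} holds at $\theta$ with $\delta=p/2$. A poor prior thus costs only $\log(1/p)$ here, to be compared with the $\sqrt{n/p}$ of \citet{LL16} for general priors.

\medskip

\begin{proof}
We build a clock whose tail on the best arm is controlled for every $\theta$, and insert it in the inequalities of Section \ref{sec:2}.

\step{Step 1: a clock for a known optimal mean.}
Following the method of mixtures \citep{Rob70}, let $S_{i,s}=\sum_{r=1}^s(\mu^*-X_{i,r})$ and
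$$W_{i,s}=\sum_{x\in\cD}\frac{h_x}h\exp\Big(\frac x4S_{i,s}-\frac{sx^2}{32}\Big),\qquad Z_{i,s}=33\,\cH\max_{0\le r\le s}W_{i,r}.$$
Since $W_{i,0}=1$ and $\cH\ge h\ge1$, all arms are awake from the start.

Condition on $\theta$, take an arm with $x/2<\Delta_i\le x$, and let $w\ge1$. If $s\ge1$ and $W_{i,s}\le w$, then either $S_{i,s}<sx/4$ or $sx^2/32\le\log(wh/h_x)$. The first alternative has probability at most $e^{-sx^2/32}$. The expected number of $s\ge0$ with $W_{i,s}\le w$ is therefore at most
$$1+\frac{32}{x^2}+\frac{32}{x^2}\log\frac{wh}{h_x}\le\frac{33\,w}{x^2}\log\frac{eh}{h_x}.$$
Summing over $i\ne J$ and averaging over $\theta$ gives $33\cH w$. This proves \eqref{eq:rate} with $\rho=1$ for $y\ge33\cH$, and for smaller $y$ the count is zero.

Given $\theta$, the process $(W_{J,s})_{s\ge0}$ is a nonnegative supermartingale started at $1$. By Ville's inequality, $W^*=\sup_sW_{J,s}\ge1$ satisfies $\E(\log W^*|\theta)\le1$. As $\bar Z\le33\cH W^*$, we get for all $u\ge0$
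\begin{equation}\label{eq:logZ}
\E\big(\log(e+u\bar Z)\,|\,\theta\big)\le C\log(e+u\cH).
\end{equation}

\step{Step 2: Bayesian regret.}
Step 5 of the proof of Theorem \ref{th:1} applies to any clock. With $\eta=0$ and \eqref{eq:logZ}, it gives \eqref{eq:known}.

Let $\Sigma=\E\sum_{i\ne J}1/\Delta_i$, so that $\sum_xxh_x\le\Sigma\le2h$. Taking $\lambda_x=x^2\cH$ in \eqref{eq:master} gives
$$\BR_n\le2+C\sum_{x\in\cD}\Big(\frac{m(x)}x+x\cH\Big)\le C(\Sigma+\cH)\le C\cH .$$

Now suppose that the prior is $\epsilon$-separated, so that only the scales $x\ge\epsilon$ matter. Over these scales the weights $\epsilon/(2x)$ sum to at most $1$. Gibbs' inequality and $\log(eu)\le u$ yield
\begin{equation}\label{eq:Hbound}
\cH\le\sum_xh_x\log\frac{2ex}\epsilon\le\frac{2\Sigma}\epsilon\le\frac{2K}{\epsilon^2}.
\end{equation}
Take $\lambda_x=\epsilon\Sigma$. Then $x^2\cH/\lambda_x\le2(x/\epsilon)^2$ and $\sum_{x\ge\epsilon}\lambda_x/x\le2\Sigma$. By \eqref{eq:dec}, \eqref{eq:master} and \eqref{eq:logZ},
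$$\BR_n\le C\Sigma+C\,\E\sum_{i\ne J}\ \sum_{x\in\cD,\,x\ge\Delta_i}\frac{\log(ex/\epsilon)}x,$$
and \eqref{eq:bpr} follows from \eqref{eq:geo}.

\step{Step 3: individual regret.}
Because the optimal mean is constant, $D_t=\Delta_{I_t}$. Every round with $x/2<\Delta_{I_t}\le x$ is thus counted by $B_x$. Hence $R_n(\theta)\le\sum_xx\,\E(B_x|\theta)$, without any averaging over $\theta$.

Take $\lambda_x=\delta\epsilon/(8x)$ for $x\ge\epsilon$. By \eqref{eq:c} and Markov's inequality, outside a set of prior mass at most $\sum_{x\ge\epsilon}4\lambda_x\le\delta$, we have $\E(B'_x|\theta)\le x^{-2}$ for all these $x$. Recall that $B_x=0$ when $k(x)=0$. For such $\theta$, \eqref{eq:ab}, \eqref{eq:logZ} and \eqref{eq:Hbound} give
$$R_n(\theta)\le C\sum_{x\in\cD,\,x\ge\epsilon}\frac{k(x)}x\log\frac{Kx}{\epsilon\delta}.$$
By \eqref{eq:geo} this is at most the right-hand side of \eqref{eq:ind}. The set of $\theta$ for which $R_n(\theta)$ exceeds that bound increases with $n$ and has mass at most $\delta$ for each $n$. Its union over $n$ therefore has mass at most $\delta$.
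\end{proof}

Our last result shows that $\cH<\infty$ is exactly the assumption that can replace a lower bound on the gaps. Arms that are almost surely suboptimal are never played by Thompson Sampling, and we discard them.

\begin{theorem}\label{th:5}
Consider Gaussian rewards and any prior with a known optimal mean, an almost surely unique best arm, and $\P(J=i)>0$ for all $i$. The following are equivalent:
\begin{itemize}
\item[(i)] $\sup_n\BR_n<\infty$;
\item[(ii)] Thompson Sampling almost surely makes finitely many mistakes;
\item[(iii)] $\cH<\infty$.
\end{itemize}
\end{theorem}

The criterion involves only the marginal laws of the gaps, so the dependence between the arms plays no role in it. The condition $\E\sum_{i\ne J}\Delta_i^{-2}<\infty$ is necessary. It is not sufficient, as one sees by taking $h_{2^{-j}}$ of order $1/(j\log^2j)$.

\medskip

\begin{proof}
Theorem \ref{th:4} shows that (iii) implies (i), and (i) implies (ii) because the gaps are positive. Assume (ii). We turn the odds clock into a sequential test of power one, and then bound its length from below by a change of measure, in the manner of \citet{Far64} and \citet{CLQ17}.

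\step{Step 1: a sequential test.}
Fix an arm $i$. Let $\P_u$ be the law under which its rewards are i.i.d.\ $\mathcal N(\mu^*-u,1)$, so that $\P_0$ is their law given $J=i$. By Theorem \ref{th:3}, $N_\infty<\infty$ almost surely. Hence, with the odds clock and $y$ large enough, the stopping time $\tau=\inf\{s:Z_{i,s}>y\}$ satisfies $\P_0(\tau=\infty)\ge1/2$. Write $\psi(u)=\E_u\tau$. Letting $n\to\infty$ in \eqref{eq:count} gives
\begin{equation}\label{eq:test}
\E\big(\psi(\Delta_i)\one\{J\ne i\}\big)\le y .
\end{equation}

\step{Step 2: the length of the test.}
For $x\in\cD$ define
$$\beta_x=\E_0\Big(\frac{\one\{x^{-2}<\tau<\infty\}}{x^2\tau}\Big).$$
Then $\beta_x\le1$, and summing a geometric series gives $\sum_x\beta_x\le4/3$.

Let $u\in(x/2,x]$, and suppose that $v=x^2\psi(u)$ is finite. The likelihood ratio $d\P_0/d\P_u$ of the first $x^{-2}$ rewards has second moment $e^{u^2/x^2}\le e$ under $\P_u$. By the Cauchy--Schwarz inequality,
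$$\P_u(\tau>x^{-2})\ge\frac1{4e}\ge\frac1{11}.$$
In particular $v\ge1/11$. By Markov's inequality, the event $F=\{x^{-2}<\tau\le22vx^{-2}\}$ has $\P_u(F)\ge1/22$. Wald's identity and the data processing inequality for the stopped sequence give
$$\frac v2\ge\frac{u^2\psi(u)}2\ge\P_u(F)\log\frac1{\P_0(F)}-\log2 .$$
It follows that $\beta_x\ge\P_0(F)/(22v)\ge e^{-Cv}$. Combining this with $v\ge1/11$, we obtain
$$\psi(u)\ge\frac c{x^2}\log\frac e{\beta_x},\qquad x/2<u\le x,$$
which also holds when $\psi(u)=\infty$.

\step{Step 3: finiteness of the entropy.}
Let $h_{i,x}=x^{-2}\P(x/2<\Delta_i\le x)$. Step 2 and \eqref{eq:test} show that $\sum_xh_{i,x}\log(e/\beta_x)<\infty$, and so $\sum_xh_{i,x}<\infty$. The inequality $z\log(1/z)\le z\log(1/\beta)+\beta$ then gives $\sum_xh_{i,x}\log(1/h_{i,x})<\infty$. This holds for each of the $K$ arms. Finally $h_x=\sum_ih_{i,x}$, and $z\mapsto z\log(1/z)$ is subadditive. Hence $h$ and $\cH$ are finite.
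\end{proof}

\end{document}
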